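\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithmdef}[theorem]{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\F}[1]{\bm{F}^{(#1)}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Communication Lower Bounds\\ for Two Symmetric Tensor Contraction Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solomonik, Demmel, and Hoefler proved lower bounds on the data movement of two algorithms for contracting symmetric tensors: a parallel bound for direct evaluation of matrix-vector-like contractions, and sequential and parallel bounds for the symmetry preserving algorithm. We give a short, self-contained proof of these bounds. As in their work, no value is recomputed, and the parallel bounds assume balanced, unreplicated storage and sufficiently many processors. The proof keeps only the products with distinct indices and bounds matrix rank directly. An induction of a few lines shows that the inclusion matrix of $z\geq1$ sets of size $m$ against their subsets of size $k$ has rank at least $z^{k/m}$. This one inequality serves both algorithms. It replaces the generalized Loomis--Whitney inequality, the passage from sparsity to rank, and the three-variable expansion bounds of the original proof. It also improves the constant in the sequential bound for matrix-matrix-like contractions of large dimension.
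\end{abstract}

\section{Introduction}
\label{sec:intro}

A contraction multiplies the entries of two tensors and sums over the indices they share. When the tensors are symmetric, as happens in quantum chemistry and in the study of moments of data, it is enough to store one entry for each multiset of indices. The {\it direct evaluation algorithm} multiplies these entries in pairs. The {\it symmetry preserving algorithm}~\cite{SD} multiplies sums of entries instead, and needs fewer products. Solomonik, Demmel, and Hoefler~\cite{SDH} showed that these savings in storage and arithmetic can force asymptotically more communication. The purpose of this paper is to prove their lower bounds more simply.

Both methods are {\it bilinear algorithms}~\cite{Pan}. Each is encoded by three matrices, with one row per tensor entry and one column per product. The encoding leaves open how sums are formed and when and where operations take place, and the lower bounds hold for all such choices. Two costs are considered. The {\it vertical} cost $Q$ counts transfers between memory and a cache of size $H$. The {\it horizontal} cost $W$ counts the values sent and received by the busiest of $p$ processors.

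Lower bounds of this kind go back to Hong and Kung~\cite{HK}, who cut a schedule into segments and bounded the work in each. Irony, Toledo, and Tiskin~\cite{ITT} bounded the work in matrix multiplication by the Loomis--Whitney inequality~\cite{LW}, and Smith et al.~\cite{SLLG} sharpened the constant, in part by tuning the segment length. A symmetric form of the inequality gives tight bounds for several symmetric matrix computations~\cite{ABGKRV}. The symmetry preserving algorithm was first analyzed in~\cite{Sol}, by H\"older--Brascamp--Lieb inequalities and without reuse of partial sums. That restriction was removed in~\cite{SDH} by working with ranks of sets of columns, an approach later extended to nested algorithms by Ju, Zhang, and Solomonik~\cite{JZS}.

The proof in~\cite{SDH} is the only one we know for the full result. It counts nonzero rows by means of a generalized Loomis--Whitney inequality and a corollary about unions of projections, both quoted from elsewhere. For the symmetry preserving algorithm, a greedy selection of columns then converts this count to a rank, losing a binomial factor. The ranks are assembled into a function of three variables, a different one for each algorithm. Finally, general theorems turn these functions into optimization problems for $Q$ and $W$.

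We retain one idea from that proof, namely that rank bounds communication from below (Lemma~\ref{lem:boundary}). The rest is replaced by an observation: the columns whose indices are distinct form an inclusion matrix of sets, and its rank can be bounded by a direct induction (Lemma~\ref{lem:inclusion}). The work closest to this lemma is that of Keevash~\cite{Kee}; see also~\cite{GPS}. By a considerably longer argument, he proved a sharp rank bound for the $0/1$ inclusion matrices of sufficiently large families. We need only a weaker estimate, but for families of every size. Our induction combines the block form in his Lemma~12 with the split into large and small degrees in his proof of Theorem~1, and resembles the slicing argument of Loomis and Whitney. No result from these papers is assumed.

Let the operands have orders $s+v$ and $v+t$, let the result have order $s+t$, and let every mode have dimension $n$. Put $\omega=s+t+v$ and $\kappa=\max(s+v,v+t,s+t)$. A contraction is {\it matrix-vector-like} if exactly one of $s,t,v$ is zero and {\it matrix-matrix-like} if none is. In the model of~\cite{SDH}, we obtain the following.
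\begin{itemize}
\item The three lower bounds of~\cite[Section~6]{SDH}, listed in Table~\ref{tab:summary}, each follow from the two lemmas by a short count.
\item The vertical bound holds with the explicit constant of~\cite{SDH} for all $n$ and $H$. For matrix-matrix-like contractions, its cache-dependent term improves by a factor that tends to $\binom{\omega}{\kappa}^{\omega/\kappa}$ as $n$ grows.
\end{itemize}
The proof occupies Sections~\ref{sec:rank} and~\ref{sec:bounds}. Appendix~I compares the constants for small $n$. Appendix~II, on which nothing else depends, relates Lemma~\ref{lem:boundary} to the general theorems of~\cite{SDH}.

\begin{table}[ht]
\centering
\caption{Lower bounds for direct evaluation ($\Psi$) and the symmetry preserving algorithm ($\Phi$), for fixed $s,t,v$ and without recomputation. The bounds on $W$ are for storage-balanced schedules and, as in~\cite{SDH}, are asymptotic in both $n$ and $p$.}
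\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{c|l|l|c|c}
Algorithm & Contraction & Lower bound & Here & In~\cite{SDH}\\
\hline\hline
$\Psi$ & matrix-vector-like & $W=\Omega\big((n^\omega/p)^{\max(s,t,v)/\omega}\big)$ & Thm.~\ref{thm:direct} & Thm.~6.2\\
\hline
$\Phi$ & any & $Q=\Omega\big(n^\omega/H^{\omega/\kappa-1}+n^\kappa\big)$ & Thm.~\ref{thm:vertical} & Thm.~6.4\\
\hline
$\Phi$ & matrix-matrix-like & $W=\Omega\big((n^\omega/p)^{\kappa/\omega}\big)$ & Thm.~\ref{thm:horizontal} & Thm.~6.5\\
\hline
$\Phi$ & matrix-vector-like & $W=\Omega\big((n^\omega/p)^{\max(s,t,v)/\omega}\big)$ & Thm.~\ref{thm:horizontal} & Thm.~6.5
\end{tabular}
\end{table}

\section{Tensor Notation}
\label{sec:notation}

The order of the indices of a symmetric tensor is immaterial, so we label entries by multisets. A {\it $d$-multiset} consists of $d$ elements of $\{1,\ldots,n\}$, with repetition allowed. It is a {\it $d$-set} if the elements are distinct. We write $J+L$ for the union with multiplicities added, and $J\subseteq I$ for containment with multiplicity. A symmetric tensor of order $d$ has one stored entry per $d$-multiset, for a total of
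\[
N_d=\binom{n+d-1}{d}\leq n^d.
\]

\begin{definition}
Let $s,t,v\geq0$ with $\omega=s+t+v\geq1$, and let $A$ and $B$ be symmetric tensors of orders $s+v$ and $v+t$. Their {\bf symmetric contraction} is the tensor $C$ obtained by contracting $v$ modes of $A$ with $v$ modes of $B$, and then summing over all permutations of the remaining $s+t$ modes.
\end{definition}

Throughout, $X$ and $Y$ stand for any of $A,B,C$, and $\kappa$ is the largest of the three orders.

\section{Bilinear Algorithms for Symmetric Contractions}
\label{sec:algs}

A bilinear algorithm with real matrices $\F A,\F B,\F C$ maps input vectors $\bm a,\bm b$ to
\[
\bm c=\F C\big[(\F A{}^{\mathsf T}\bm a)\odot(\F B{}^{\mathsf T}\bm b)\big],
\]
where $\odot$ multiplies entry by entry. We identify each scalar product with its column index. For a set $Z$ of products, $r_X(Z)$ denotes the rank of the columns of $\F X$ indexed by $Z$. Our proofs depend only on where the nonzeros lie, so we omit their values, which are given in~\cite[Section~3]{SDH}.

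\subsection{Direct Evaluation Algorithm}

\begin{algorithmdef}[$\Psi$]
For all multisets $J,L,K$ of sizes $s,t,v$, form the product $a_{J+K}\,b_{K+L}$ and add it, with a nonzero weight, to $c_{J+L}$.
\end{algorithmdef}

In a matrix-vector-like contraction one of these multisets is empty. After renaming the other two, all three cases have the same description. With $k=\max(s,t,v)$, the products are the pairs $(J,L)$ of multisets of sizes $k$ and $\omega-k$. The tensors have orders $\omega$, $k$, and $\omega-k$. Column $(J,L)$ has exactly one nonzero in each of their matrices, in rows $J+L$, $J$, and $L$, respectively.

\subsection{Symmetry Preserving Algorithm}

\begin{algorithmdef}[$\Phi$]
For each $\omega$-multiset $I$, multiply a weighted sum of the entries $a_J$ with $J\subseteq I$ by a weighted sum of the entries $b_J$ with $J\subseteq I$. Add a multiple of the result to each $c_J$ with $J\subseteq I$. All weights are nonzero, so for each $X$,
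\begin{equation}\label{eq:support}
F^{(X)}_{J,I}\neq0\quad\Longleftrightarrow\quad J\subseteq I.
\end{equation}
\end{algorithmdef}

The contraction is completed by subtracting correction terms that take $O(n^{\omega-1})$ further products~\cite{SD}. As in~\cite{SDH}, these are not part of the bilinear algorithm $\Phi$.

\section{Model of Execution and Costs}
\label{sec:model}

We recall the model of~\cite[Section~4]{SDH}.

\subsection{Execution Model}

\begin{definition}
An {\bf execution DAG} of a bilinear algorithm is a directed acyclic graph of values, each of type $A$, $B$, or $C$. The inputs are the entries of $\bm a$ and $\bm b$, and have types $A$ and $B$. Each product is a value of type $C$ with one operand of type $A$ and one of type $B$, equal to the linear forms given by its columns of $\F A$ and $\F B$. Every other value is a weighted sum of one or more earlier values of its own type. Each row of $\F C$ has its own output, a value of type $C$ that equals that row as a formal linear combination of the products.
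\end{definition}

A schedule of an algorithm may use any execution DAG. It computes each non-input value exactly once.

\subsection{Sequential Cost Model}

The cache holds at most $H\geq1$ values and is initially empty. An operation takes its operands from the cache and leaves its result there. The inputs begin in memory, and the outputs must end there. The cost $Q$ is the number of {\it transfers}, meaning reads and writes of single values.

\subsection{Parallel Cost Model}

Each operation is performed by one of $p$ processors, which must hold its operands. The cost $W$ is the maximum, over processors, of the number of values sent plus the number received. A schedule is {\it storage-balanced} if the entries of each of $\bm a,\bm b,\bm c$ are partitioned evenly among the processors, with each input starting only at its owner and each output ending at its owner.

\section{Rank Bounds for Bilinear Algorithms}
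\label{sec:rank}

We bound $r_X(Z)$ from above by communication, and from below by the number of products.

\subsection{Rank and Communication}

Let $S$ be a set of non-input values of an execution DAG. For $X\in\{A,B\}$, the {\it boundary} $\partial_XS$ consists of the type-$X$ values outside $S$ that are operands of values in $S$. The boundary $\partial_CS$ consists of the type-$C$ values in $S$ that are outputs or are operands of values outside $S$. The following observation underlies~\cite[Lemma~5.2]{SDH}.

\begin{lemma}\label{lem:boundary}
If $Z$ is the set of products in $S$, then $r_X(Z)\leq|\partial_XS|$ for each $X$.
\end{lemma}
\begin{proof}
By induction along the DAG, every type-$A$ value in $S$ lies in the span of $\partial_AS$. Hence so do the type-$A$ operands of the products in $Z$, which are the columns of $\F A$ indexed by $Z$. The same holds for $B$.

For $C$, set the products outside $Z$ to zero. By induction along the DAG, every type-$C$ value outside $S$ now lies in the span of $\partial_CS$. Hence so do all outputs, which are now the rows of $\F C$ restricted to $Z$.
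\end{proof}

In a storage-balanced schedule, let $S$ be the values computed by processor $q$, and let $Z_q$ be the products among them. Each value in $\partial_AS$ or $\partial_BS$ is owned or received by $q$, and each value in $\partial_CS$ is owned or sent by $q$. So if the tensor $X$ has order $d$, then
\begin{equation}\label{eq:processor}
r_X(Z_q)\leq W+N_d/p.
\end{equation}

\subsection{Rank of Inclusion Matrices}

\begin{definition}
Let $m\geq1$ and $0\leq k\leq m$, and let $\I$ be a family of $m$-element subsets of a finite set $U$ of integers. An {\bf $(m,k)$-inclusion matrix} for $\I$ has a column for each $I\in\I$ and a row for each $k$-element subset $J$ of $U$, with entry $(J,I)$ nonzero exactly when $J\subseteq I$.
\end{definition}

Grouping the sets by their least element makes such a matrix block triangular. Either one group is large enough to supply the required rank, or all groups are small and their contributions add up to it.

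\begin{lemma}\label{lem:inclusion}
An $(m,k)$-inclusion matrix for a nonempty family $\I$ has rank at least $|\I|^{k/m}$.
\end{lemma}
\begin{proof}
We use induction on $m$. The rank is $1$ if $k=0$ and $|\I|$ if $k=m$, so assume $0<k<m$. Write $|\I|=x^m$ with $x$ real and positive, and let $\I_i$ consist of the members of $\I$ whose least element is $i$.

Suppose that $|\I_i|\geq x^{m-1}$ for some $i$. Keep the columns in $\I_i$ and the rows whose elements all exceed $i$. Once $i$ is deleted from the column labels, this is an $(m-1,k)$-inclusion matrix. Its rank is at least $|\I_i|^{k/(m-1)}\geq x^k$.

Otherwise $|\I_i|<x^{m-1}$ for all $i$. Group the rows by least element as well. A row with least element $i$ vanishes on $\I_j$ for $j>i$, so the matrix is block triangular, and its rank is at least the sum of the ranks of its diagonal blocks. Once $i$ is deleted from all its labels, the $i$th diagonal block is an $(m-1,k-1)$-inclusion matrix. Summing over the nonempty $\I_i$, the rank is at least
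\[
\sum_i|\I_i|^{\frac{k-1}{m-1}}
=\sum_i\frac{|\I_i|}{|\I_i|^{\frac{m-k}{m-1}}}
\geq\sum_i\frac{|\I_i|}{x^{m-k}}=x^k.\qedhere
\]
\end{proof}

\section{Lower Bounds for the Symmetric Contraction Algorithms}
\label{sec:bounds}

We now combine the two lemmas. Both horizontal bounds are expressed through
\[
\Delta_k=\bigg(\frac1p\binom n\omega\bigg)^{k/\omega}-\frac{N_k}{p},\qquad 1\leq k<\omega.
\]
For $n\geq\omega$ we have $\binom n\omega\geq(n/\omega)^\omega$, and so $\Delta_k\geq(\omega^{-k}-p^{k/\omega-1})(n^\omega/p)^{k/\omega}$. Since $k<\omega$, there is a constant $p_0=p_0(\omega)$ such that
\begin{equation}\label{eq:delta}
\Delta_k=\Omega\big((n^\omega/p)^{k/\omega}\big)\qquad\text{for }n\geq\omega\text{ and }p\geq p_0.
\end{equation}

\subsection{Horizontal Communication of the Direct Evaluation Algorithm}

The largest tensor has one entry for each $\omega$-multiset. Dividing the products of such an entry among processors costs communication, while keeping them together produces a column of an inclusion matrix.

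\begin{theorem}\label{thm:direct}
Suppose exactly one of $s,t,v$ is zero, and let $k=\max(s,t,v)$. Every storage-balanced schedule of $\Psi$ on $p$ processors satisfies $W\geq\Delta_k/2$. In particular, $W=\Omega\big((n^\omega/p)^{k/\omega}\big)$ for $n\geq\omega$ and $p\geq p_0$.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be the tensors in which product $(J,L)$ touches rows $J+L$ and $J$, respectively. Call an $\omega$-multiset $I$ {\it split} if the products with $J+L=I$ are not all computed by one processor. Each column of $\F X$ has one nonzero, so $r_X(Z_q)$ is the number of its rows touched by processor $q$. Every row is touched by some processor, and a split row by at least two. By~\eqref{eq:processor},
\[
N_\omega+\#\{\text{split multisets}\}\leq\sum_qr_X(Z_q)\leq pW+N_\omega.
\]
Thus at most $pW$ of the $\binom n\omega$ sets of size $\omega$ are split. Some processor $q$ therefore computes all products of a family $\I$ of $\omega$-sets with $|\I|\geq\binom n\omega/p-W$.

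For each $I\in\I$, add up the columns $(J,I\setminus J)$ of $\F Y$ over all $k$-sets $J\subseteq I$. The sum is nonzero exactly in the rows $J\subseteq I$. Lemma~\ref{lem:inclusion}, applied to these sums, and~\eqref{eq:processor} give $|\I|^{k/\omega}\leq r_Y(Z_q)\leq W+N_k/p$; this is trivial if $\I$ is empty. As $y\mapsto y^{k/\omega}$ is subadditive and $W$ is a nonnegative integer,
\[
\bigg(\frac1p\binom n\omega\bigg)^{k/\omega}\leq(|\I|+W)^{k/\omega}\leq|\I|^{k/\omega}+W\leq2W+\frac{N_k}{p}.\qedhere
\]
\end{proof}

\subsection{Communication of the Symmetry Preserving Algorithm}

Call a product of $\Phi$ {\it off-diagonal} if its $\omega$ indices are distinct. There are $\binom n\omega$ such products. Let $X$ have order $k\geq1$. By~\eqref{eq:support}, any off-diagonal columns of $\F X$, restricted to the rows labeled by sets, form an $(\omega,k)$-inclusion matrix. Lemma~\ref{lem:inclusion} therefore gives, for every set $Z$ of products,
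\begin{equation}\label{eq:count}
\#\{\text{off-diagonal products in }Z\}\leq r_X(Z)^{\omega/k}.
\end{equation}
Each of the next two proofs uses this inequality for a single tensor.

\subsubsection{Vertical Communication}

We use segments with a fixed number of transfers, as in~\cite{HK,SLLG}. We sum their ranks rather than count them, so the incomplete last segment causes no loss.

\begin{theorem}\label{thm:vertical}
Every sequential schedule of $\Phi$ with cache size $H$ satisfies
\[
Q\geq\max\bigg[\frac{2\binom n\omega H}{(3H)^{\omega/\kappa}},\ N_{s+v}+N_{v+t}+N_{s+t}\bigg]
=\Omega\big(n^\omega/H^{\omega/\kappa-1}+n^\kappa\big).
\]
\end{theorem}
\begin{proof}
Every input contributes to some product and must be read, and every output must be written. This gives the second term.

Let $X$ have order $\kappa$. Cut the schedule after every $2H$ transfers, which makes at most $Q/(2H)$ cuts. Let $S_\ell$ be the values computed in segment $\ell$, let $Z_\ell$ be the products among them, and put $r_\ell=r_X(Z_\ell)$.

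If $X$ is $A$ or $B$, each value in $\partial_XS_\ell$ is read during the segment or is in cache at the cut preceding it. If $X=C$, each is written during the segment or is in cache at the cut following it. The two ends of the schedule contribute nothing, since the cache starts empty and all outputs get written. In either case, each cut accounts for at most $H$ boundary values, all belonging to one segment. By Lemma~\ref{lem:boundary},
\[
r_\ell\leq3H\qquad\text{and}\qquad\sum_\ell r_\ell\leq Q+H\cdot\frac{Q}{2H}=\frac{3Q}{2}.
\]
The first term now follows from~\eqref{eq:count}, since
\[
\binom n\omega\leq\sum_\ell r_\ell^{\omega/\kappa}\leq(3H)^{\omega/\kappa-1}\cdot\frac{3Q}{2}.\qedhere
\]
\end{proof}

The bound in~\cite[Theorem~6.4]{SDH} is the same expression with $N_\omega/\binom\omega\kappa^{\omega/\kappa}$ in place of $\binom n\omega$. When $\kappa=\omega$, both maxima equal their second term. When $\kappa<\omega$, our first term is the larger one under that paper's standing assumption $n\gg\omega$, because $N_\omega/\binom n\omega\to1$. Appendix~I checks that Theorem~\ref{thm:vertical} implies their bound for every $n$.

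\subsubsection{Horizontal Communication}

Here it suffices to look at one processor.

\begin{theorem}\label{thm:horizontal}
Suppose at most one of $s,t,v$ is zero. Let $k=\kappa$ if none is zero, and $k=\max(s,t,v)$ otherwise. Every storage-balanced schedule of $\Phi$ on $p$ processors satisfies $W\geq\Delta_k$. In particular, $W=\Omega\big((n^\omega/p)^{k/\omega}\big)$ for $n\geq\omega$ and $p\geq p_0$.
\end{theorem}
\begin{proof}
In both cases $1\leq k<\omega$, and one of the tensors, say $X$, has order $k$. Some processor $q$ computes at least $\binom n\omega/p$ off-diagonal products. By~\eqref{eq:count} and~\eqref{eq:processor},
\[
\bigg(\frac1p\binom n\omega\bigg)^{k/\omega}\leq r_X(Z_q)\leq W+\frac{N_k}{p}.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

All the bounds in Table~\ref{tab:summary} have a common cause. A part of a schedule that computes all products belonging to $z$ index sets of size $\omega$ must take in or give out at least $z^{k/\omega}$ values for a tensor of order $k$. The symmetry preserving algorithm groups its work by index sets from the outset. Direct evaluation of a matrix-vector-like contraction must either group its work in the same way or pay for each set it splits.

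We have not given new upper bounds, and the comparisons with known algorithms made in~\cite{SDH} carry over unchanged. The vertical bound uses only one of the three tensors, so we do not expect its constant to be optimal. Since Lemma~\ref{lem:inclusion} allows arbitrary nonzero entries, it also covers signed inclusion matrices, and may be useful for antisymmetric contractions.

\section{Appendix I: Comparison of Constants}

Put $\beta=\binom\omega\kappa$. We show that, for every $n\geq1$,
\begin{equation}\label{eq:compare}
N_\omega\leq\beta^{\omega/\kappa}\max\bigg[\binom n\omega,N_\kappa\bigg].
\end{equation}
Since $2H\leq(3H)^{\omega/\kappa}$, Theorem~\ref{thm:vertical} then yields the exact bound of~\cite[Theorem~6.4]{SDH},
\[
Q\geq\max\bigg[\frac{2N_\omega H}{(3\beta H)^{\omega/\kappa}},\ N_{s+v}+N_{v+t}+N_{s+t}\bigg].
\]

Let $u=\omega-\kappa=\min(s,t,v)\leq\omega/3$. The case $u=0$ is trivial, so let $u\geq1$, and note that $\beta=\prod_{j=1}^u(1+\kappa/j)\geq3^u$. If $n\leq\omega^2/u$, we use $\kappa+j\geq j\omega/u$ for $j\leq u$ and then Bernoulli's inequality:
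\[
\frac{N_\omega}{N_\kappa}=\prod_{j=1}^u\Big(1+\frac{n-1}{\kappa+j}\Big)
\leq\prod_{j=1}^u\Big(1+\frac\omega j\Big)
\leq\prod_{j=1}^u\Big(1+\frac\kappa j\Big)^{\omega/\kappa}=\beta^{\omega/\kappa}.
\]
If $n>\omega^2/u$, then $n>3\omega$. Convexity of $\log\frac{1+y}{1-y}$ gives $\frac{1+y}{1-y}\leq8^y$ for $0\leq y\leq1/3$, so
\[
\frac{N_\omega}{\binom n\omega}=\prod_{j=0}^{\omega-1}\frac{1+j/n}{1-j/n}\leq8^{\omega^2/(2n)}\leq8^{u/2}\leq3^u\leq\beta^{\omega/\kappa}.
\]
This proves~\eqref{eq:compare}.

\section{Appendix II: General Bilinear Algorithms}

Our proof bypasses the general bounds of~\cite[Theorems~5.3 and~5.4]{SDH}. For completeness, we derive them from Lemma~\ref{lem:boundary}, following the counting in that paper and correcting one hypothesis.

Consider a bilinear algorithm with $R\geq1$ products, in which each $\F X$ has full row rank $D_X$. An {\it expansion bound} is a function $\mathcal E:\mathbb N^3\to\mathbb N$, nondecreasing in each variable, with $|Z|\leq\mathcal E(r_A(Z),r_B(Z),r_C(Z))$ for all sets $Z$ of products. Put $E(h)=\max_{x+y+z=3h}\mathcal E(x,y,z)$.

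\begin{theorem}
Let $\mathcal E$ be an expansion bound.
\begin{enumerate}
\item Every storage-balanced schedule has $W\geq w_A+w_B+w_C$ for some nonnegative integers $w_X$ with
$R/p\leq\mathcal E(w_A+D_A/p,\,w_B+D_B/p,\,w_C+D_C/p)$.
\item If $E(h)/h$ is nondecreasing for $h\geq1$, then every sequential schedule has
$Q\geq\max[2RH/E(H),\,D_A+D_B+D_C]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take a processor that computes at least $R/p$ products, and let $w_X$ count the type-$X$ values it sends and receives. The set $S$ of values it computes has $|\partial_XS|\leq w_X+D_X/p$, and Lemma~\ref{lem:boundary} applies.

For the second, reading the inputs and writing the outputs costs $D_A+D_B+D_C$. Write $R=fE(H)+g$ with integers $f\geq0$ and $1\leq g\leq E(H)$. Number the products in order of computation. Cut the schedule at the products numbered $\ell E(H)+1$, for $1\leq\ell\leq f$, and place each of these in both adjacent segments.

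By Lemma~\ref{lem:boundary}, a segment whose three boundaries have total size $\sigma$ contains at most $E(\lceil\sigma/3\rceil)$ products. Each of the first $f$ segments contains $E(H)+1$ products, and so has $\sigma\geq3H+1$. The last contains $g\geq1$ products, so its $A$- and $B$-boundaries are nonempty and $\sigma\geq2$. With $h=\lceil\sigma/3\rceil$, we have $g\leq E(\min(h,H))\leq hE(H)/H$, and hence $\sigma\geq2h\geq2Hg/E(H)$.

As in Theorem~\ref{thm:vertical}, each boundary value is accounted for by a transfer or by a cut. A cut now accounts for at most $H+1$ values, namely the shared product and the contents of the cache just before it is computed. Therefore
\[
Q\geq f(3H+1)+\frac{2Hg}{E(H)}-f(H+1)=\frac{2RH}{E(H)}.\qedhere
\]
\end{proof}

In~\cite{SDH} the second claim is stated for $E$ strictly increasing and convex on $h\geq1$, but its proof uses the monotonicity of $E(h)/h$ assumed here. The stated hypothesis is not sufficient. The algorithm that adds $R$ copies of one product $ab$ has expansion bound $R+\min(x,y,z)$, so that $E(h)=R+h$. For $H=R\geq5$ it can be run with $Q=3$, whereas $2RH/E(H)=R$. The applications in~\cite{SDH} are unaffected.

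\end{document}
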